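# SINKHORN PRIMAL–DUAL OPTIMIZATION WITH SMALL STEPS APPROACHES A PERMUTATION IN SMOOTHED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sinkhorn-reparameterized primal–dual optimization (SRPD) relies on entrywise dual ascent to drive a soft assignment to a permutation. Its existing analysis does not show that this happens. We prove that it does for every quadratic objective, provided that the stepsizes are inverse-polynomially small, the initial logits are Gaussian, and the initial multipliers receive one random perturbation, which may be exponentially small. With polynomially many Sinkhorn cycles, an iterate comes within $\varepsilon$ of a permutation in polynomial time, with high probability. With exact normalization, the whole trajectory converges to one permutation with high probability, and the multipliers then diverge as $\sqrt{\log t}$ with explicit constants that do not depend on the objective. The proof shows that a trajectory which stays fractional expands phase-space volume superexponentially. In contrast, every fixed Sinkhorn depth admits a fractional attractor on suitable instances of size $n\ge3$. These results concern integrality and do not assert that the permutation is optimal.

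## 1 INTRODUCTION

Continuous methods for the quadratic assignment problem (QAP) search over soft assignments and depend on a penalty to make the result discrete. SRPD (Anonymous, 2027) gives each entry its own penalty coefficient. It runs gradient descent on the logits of a Sinkhorn layer and gradient ascent on these coefficients, and it performs well on large benchmarks.

The theory of SRPD is conditional. Its decoding bounds are informative once the integrality violation is small, and its stationarity theorem freezes the multipliers. For the adaptive iteration, small violation is deduced from the hypothesis that the multipliers grow sublinearly (Anonymous, 2027, Appendix A.12). That hypothesis is equivalent to a vanishing average violation, so the basic question remains: *does dual ascent force integrality?*

The answer cannot be yes for every start. With a zero objective and equal multipliers, the uniform assignment never moves. Standard saddle-avoidance arguments do not settle the question for random starts either. The iteration has no fixed points, since every multiplier strictly increases, and the permutations lie at infinity in logit space. Moreover, randomly initialized gradient descent can need exponential time to leave saddles (Du et al., 2017).

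We obtain the following results for both integrality functions used by SRPD. The positive results assume small constant stepsizes and a randomly perturbed initial multiplier. They require no convexity or nondegeneracy of the objective and no noise after initialization.

- **Polynomial-time integrality.** At polynomial Sinkhorn depth, SRPD finds a nearly integral iterate in polynomially many steps, with high probability. If the initial Lagrangian is concave and the dual step is slow, the decoded permutation also loses at most $\varepsilon$ against the initial Lagrangian value.
- **Convergence with exact asymptotics.** With exact normalization, the iterates converge to a single permutation with high probability. We determine the leading terms of both the logits and the multipliers.
- **A limit of truncation.** For every finite depth and $n\ge3$, there are instances on which an open set of logits converges to a fractional matrix. The sublinear-growth hypothesis then fails with positive probability.

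## 2 RELATED WORK

### 2.1 Primal–Dual Methods and Soft Assignments

The closest convergence theorem is due to Liu et al. (2025). They treat projected descent–ascent on a box and explicitly push stalled coordinates away from $1/2$. This yields bounded multipliers and convergence to a binary point. Their argument works one coordinate at a time, whereas Sinkhorn normalization couples all entries. The multipliers also turn out to be unbounded in our setting. Rangarajan et al. (1999) analyze softassign at fixed temperature, where the solutions remain fractional.

### 2.2 Saddle Avoidance and Volume Arguments

Stable-manifold arguments give asymptotic avoidance of unstable fixed points (Lee et al., 2016; Daskalakis & Panageas, 2018). Polynomial escape times are known when noise is injected repeatedly (Jin et al., 2017). We perturb only once, in the spirit of smoothed analysis (Spielman & Teng, 2004). The idea of excluding mixed outcomes by tracking volume comes from learning in games (Cheung & Piliouras, 2019; Flokas et al., 2020). Our addition is a quantitative link between volume growth and accumulated integrality violation.

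### 2.3 Differentiation Through Sinkhorn

Pauwels & Vaiter (2023) prove locally uniform convergence of the first derivatives of Sinkhorn iterates. Forde (2026) bounds unrolled adjoints through contraction coefficients. We need an estimate for second derivatives that is polynomial in the size of the logits, and we prove it as a lemma. It starts from the residual argument of Dvurechensky et al. (2018). The logarithmic growth of our logits resembles that in separable classification (Soudry et al., 2018).

## 3 THE PRIMAL–DUAL DYNAMICS

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. An index $e$ ranges over matrix entries. The product $\circ$, quotients, and scalar functions act entrywise. We assume $n\ge2$.

### 3.1 The Iteration

Let $f$ be a polynomial of degree at most two on $\mathbb R^{n\times n}$. This includes every QAP objective. Let $h$ be one of

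$$h_{\rm quad}(x)=x(1-x),\qquad h_{\rm ent}(x)=-x\log x-(1-x)\log(1-x),$$

and define the violation $H(X)=\sum_e h(X_e)$.

The map $\mathcal S_K$ applies $K$ cycles of row and then column normalization to $\exp Z$. Its limit $\mathcal S=\mathcal S_\infty$ takes values in the set $\mathcal B_n$ of doubly stochastic matrices. Put

$$\mathcal L_K(Z,\Lambda)=f(\mathcal S_K(Z))+\langle\Lambda,h(\mathcal S_K(Z))\rangle,\qquad \mathcal L=\mathcal L_\infty .$$

A trajectory of SRPD is

$$X^t=\mathcal S_K(Z^t),\qquad Z^{t+1}=Z^t-\alpha\nabla_Z\mathcal L_K(Z^t,\Lambda^t),\qquad \Lambda^{t+1}=\Lambda^t+\beta h(X^t).\tag{1}$$

Here $\Lambda=-Y$ in the notation of Anonymous (2027). Each $X^t$ is greedily decoded to a permutation $\widehat P^t$, and $\widehat P_{\rm best}$ is the best one found for $t<T$. For finite $K$, their Theorem 4.1 gives

$$\|X^t-\widehat P^t\|_1\le4nH(X^t).\tag{2}$$

Dividing $f$ and $\Lambda$ by $\sqrt{\beta/\alpha}$ makes both stepsizes equal to $\eta=\sqrt{\alpha\beta}$ without changing $X^t$. We therefore state the theorems for $\alpha=\beta=\eta$.

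### 3.2 Smoothed Initialization

**Assumption 3.1.** The entries of $Z^0$ are independent standard Gaussians. The matrix $\Lambda^0$ is independent of $Z^0$ and has density at most $\sigma^{-n^2}$, where $0<\sigma\le1$. A constant $M\ge1$ bounds $\|\Lambda^0\|_\infty$ and the absolute values of the first and second partial derivatives of $f$ on $[0,1]^{n\times n}$.

For example, one may add independent uniform noise on $[0,\sigma]$ to the constant initial multipliers of SRPD. The multipliers may have either sign.

Fix $\mu\ge0$ such that $f+\langle\Lambda^0,h(\cdot)\rangle+\mu H$ is almost surely concave on $\mathcal B_n$. Since $h''\le-2$, the value $\mu=n^2M$ always works.

### 3.3 Dual Work

The analysis centers on the *dual work*

$$W_T=\eta\sum_{t<T}\|h(X^t)\|^2 .$$

It measures the energy that dual ascent adds to the Lagrangian. A fractional entry raises its own multiplier, and the resulting concavity expands volume. The logarithm of the expansion is quadratic in $W_T$. The curvature of the Sinkhorn map can contract volume, but only in proportion to the distance traveled by the logits. We bound the relevant distance linearly in $W_T$, so few initial states can generate much work.

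## 4 THEORETICAL ANALYSIS

Section 4.1 treats exact normalization over an infinite horizon, and Section 4.2 treats finite depth. Throughout, $C_*=C_*(n)$ is a fixed, sufficiently large polynomial in $n$. Appendix A contains the proofs.

### 4.1 Convergence and Multiplier Growth

**Theorem 4.1 (Convergence to a permutation).** *Let $K=\infty$ and let Assumption 3.1 hold. Suppose*

$$w\ge C_*\Big(M^3+\sqrt{\log(1/\sigma)}\Big),\qquad 0<\eta\le\frac1{C_*w^2}.$$

*With probability at least $1-\exp(-w^2/C_*)$, we have $W_\infty\le w$, the sequence $X^t$ converges to a permutation matrix $P$, and*

$$\frac1T\sum_{t<T}H(X^t)\le C_*\,\frac{w+\sqrt{\log(1+\eta T)}}{\eta T}\qquad\text{for all }T\ge1 .$$

For a sufficiently small stepsize, the largest admissible $w$ gives failure probability at most $\exp(-1/(C_*^2\eta))$. The next theorem shows that the factor $\sqrt{\log T}$ cannot be removed.

**Theorem 4.2 (Exact asymptotics).** *On the event in Theorem 4.1, as $t\to\infty$,*

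$$\frac{Z^t}{\log t}\longrightarrow P-\frac1n\mathbf 1\mathbf 1^\top,\qquad \frac{\Lambda^t}{\sqrt{2\log t}}\longrightarrow\frac{\mathbf 1\mathbf 1^\top+(n-2)P}{n}.$$

Thus every multiplier eventually exceeds every fixed exact-penalty threshold. The objective and the choice of $h$ affect these limits only through $P$.

### 4.2 Finite Sinkhorn Depth

**Theorem 4.3 (Finite-depth guarantee).** *There is an absolute constant $a$ with the following property. Let Assumption 3.1 hold, let $p\in(0,1)$, and put $\ell=1+\log(1/(\sigma p))$ and $u=\eta T$. Suppose*

$$u\ge M+\ell,\qquad \eta\le\frac1{C_*u^2},\qquad (nu)^a\le K<\infty .$$

*With probability at least $1-p$,*

$$\min_{t<T}H(X^t)\le C_*\Big(\frac{1+\mu}{u}\Big)^{1/4},\qquad f(\widehat P_{\rm best})\le\mathcal L_K(Z^0,\Lambda^0)+C_*\sqrt{1+\mu}\;u^{3/4}.$$

**Corollary 4.4 (Smoothed polynomial time).** *Let Assumption 3.1 hold and let $\varepsilon,p\in(0,1)$. One can choose $1/\alpha,1/\beta,K,T$, all bounded by a polynomial in $n,M,1/\varepsilon,\ell$, so that with probability at least $1-p$ some $t<T$ has $\|X^t-\widehat P^t\|_1\le\varepsilon$. If $\mu=0$, the choice can also ensure $f(\widehat P_{\rm best})\le\mathcal L_K(Z^0,\Lambda^0)+\varepsilon$ on the same event.*

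The depth in Theorem 4.3 grows with the horizon. To see what can happen at a fixed depth, let

$$X^\dagger=\begin{pmatrix}1/2&0&0\\1/2&0&0\\0&1&1\end{pmatrix}\oplus I_{n-3},$$

and let $O$ be its set of zero entries.

**Theorem 4.5 (A fractional attractor).** *Fix $n\ge3$, $1\le K<\infty$, and a bound $M\ge1$ on the first and second partial derivatives of $f$ on the unit cube. There is $\lambda>0$ such that the following holds in either of two cases:*

1. *$\lambda\le\Lambda^0_e\le2\lambda$ for all $e$;*
2. *$h=h_{\rm quad}$, $\|\Lambda^0\|_\infty\le M$, and the objective is $f(X)+\lambda\sum_{e\in O}X_e$.*

*There is a nonempty open set of $Z^0$, independent of $\Lambda^0$ and of $\eta\in(0,1]$, from which $X^t\to X^\dagger$. In particular, $\Lambda^t_{11}\sim\eta h(1/2)\,t$.*

At fixed depth, the failure probability therefore need not vanish as $\eta\to0$. The second case includes the QAPLIB settings of SRPD, namely $K=15$, $\eta=0.02$ and $\Lambda^0=-\mathbf 1\mathbf 1^\top$.

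## 5 CONCLUSION

With small steps and a smoothed start, entrywise dual ascent brings a sufficiently deep Sinkhorn layer close to a permutation in polynomial time, with high probability. Under exact normalization it also gives convergence, although the multipliers diverge.

The polynomials are not optimized, and the positive results do not certify the numerical settings used in practice. We have not proved them for an unperturbed constant $\Lambda^0$. We also claim no approximation ratio, and a constant ratio for general QAP is NP-hard to achieve (Sahni & Gonzalez, 1976).

## A PROOFS

Appendices A.1 and A.2 establish the differential estimates and the volume bound. Appendices A.3 and A.4 treat exact normalization, and Appendices A.5–A.7 treat finite depth.

Unless stated otherwise, $C$ and $1/c$ denote positive quantities bounded by absolute polynomials in $n$. They may change from line to line. Derivatives are taken in $Z$, except for $\nabla f$ and the scalar derivatives of $h$.

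Put $q(x)=x(1-x)$. Both choices of $h$ are symmetric about $1/2$ and satisfy

$$q\le h\le\sqrt{2q}\le1,\qquad q|h'|\le h,\qquad \tfrac12h^2\le-q^2h''\le h,\qquad xh'(x)\ge\tfrac12h(x)\ \text{ for }x\le\tfrac1{10}.\tag{3}$$

The quadratic case is immediate. For entropy, use $h''=-1/q$, the identity $h-xh'=-\log(1-x)$, and $1-x\le\log(1/x)\le(1-x)/\sqrt x$.

### A.1 Derivatives of the Exact Sinkhorn Map

Call a matrix *additive* if its entries have the form $a_i-b_j$. Let $\mathcal T$ be the space of matrices with zero row and column sums. For $X=\mathcal S(Z)$, let $R$ be the orthogonal projection onto the complement of the additive matrices in the inner product $\sum_eX_eE_eE'_e$. Equivalently, $E-RE$ is additive and $X\circ RE\in\mathcal T$. The operator $JE=X\circ RE$ is symmetric and positive semidefinite in the Frobenius inner product.

**Lemma A.1.** *The following hold for every $Z$.*

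1. *$d\log\mathcal S=R$, $d\mathcal S=J$, and $J(U/X)=U$ for $U\in\mathcal T$.*
2. *$d^2\mathcal S[E,E]=J(RE\circ RE)$.*
3. *Derivatives of orders one to three of $\log X_e$ are bounded by $C$. Those of $X_e$ are bounded by $Cq(X_e)$.*
4. *$\|\nabla X_e\|\ge q(X_e)/(2n)$.*
5. *Some permutation $P$ satisfies $\|X-P\|_1\le2H(X)$.*

*Proof.* Smoothness of $\mathcal S$ and parts 1 and 5 appear in Anonymous (2027, Lemmas A.2 and A.7). Part 1 holds because $\log\mathcal S(Z)-Z$ is additive and $d\mathcal S[E]\in\mathcal T$. Differentiating the two conditions that characterize $RE'$ gives

$$d(RE')[E]=-(I-R)(RE\circ RE').\tag{4}$$

Part 2 follows by the product rule.

Next, let $E$ be the indicator of an entry $(k,l)$, and write $(E-RE)_{ij}=a_i-b_j$. Then $a_i=\sum_jX_{ij}b_j$ for $i\ne k$, and $b_j=\sum_iX_{ij}a_i$ for $j\ne l$. By the maximum principle, as for voltages in an electrical network, all these numbers lie between $b_l$ and $a_k$. Orthogonality gives

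$$X_{kl}(a_k-b_l)=\sum_eX_e(E-RE)_e^2\in[0,X_{kl}].$$

Hence $\|RE\|_\infty\le1$. Together with (4), this bounds the derivatives of $\log X_e$. The derivatives of $X_e$ are therefore at most $CX_e$. They are also at most $C(1-X_e)$, because $1-X_e$ is the sum of the other entries in its row. This proves part 3.

Finally, let $P$ be a random permutation matrix with mean $X$. Since $\mathbb E\|X-P\|_1=2\sum_eq(X_e)$, part 5 follows. Set $U=\mathbb E[(P_e-X_e)P]\in\mathcal T$. Then $U_e=q(X_e)$, $|U|\le X$, and $\|U\|_1\le2nq(X_e)$. Cauchy–Schwarz for $J$ gives

$$q(X_e)^2=\big(J(U/X)\big)_e^2\le J_{ee}\langle U/X,U\rangle\le2nq(X_e)J_{ee}.$$

Since $\|\nabla X_e\|\ge J_{ee}$, part 4 follows. □

By (3) and part 3, the gradient and Hessian of $h(X_e)$ are bounded by $Ch(X_e)$. Those of $f\circ\mathcal S$ are bounded by $CMH(X)$.

### A.2 Volume Expansion

**Lemma A.2 (Laplacian bound).** *If $\Lambda\ge\Lambda^0$ entrywise and $X=\mathcal S(Z)$, then*

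$$-\Delta\mathcal L\ge c\sum_e(\Lambda_e-\Lambda^0_e)h(X_e)^2-C\mu H(X)-C\|\nabla\mathcal L\|.$$

*Proof.* Let $G$ and $Q$ be the gradient and Hessian of the Lagrangian as a function of $X$. Then $\nabla\mathcal L=JG$. Lemma A.1(2) and the symmetry of $J$ give

$$\nabla^2\mathcal L[E,E]=Q[JE,JE]+\langle\nabla\mathcal L,RE\circ RE\rangle .$$

The trace of the second term is at most $C\|\nabla\mathcal L\|$. Since $J$ maps into $\mathcal T$, the definition of $\mu$ bounds the trace of the first term by

$$\sum_e(\Lambda_e-\Lambda_e^0-\mu)h''(X_e)\|\nabla X_e\|^2 .$$

By (3) and Lemma A.1, the quantity $-h''(X_e)\|\nabla X_e\|^2$ lies between $ch(X_e)^2$ and $Ch(X_e)$. □

Write $h^t=h(X^t)$ and $w_e^t=\eta\sum_{s<t}(h_e^s)^2$. Then $\Lambda_e^t-\Lambda_e^0\ge w_e^t$. For $\eta\le1$ the increments of $w_e^t$ are at most one. Consequently, at any depth,

$$\eta\sum_{t<\tau}\sum_e(\Lambda^t_e-\Lambda^0_e)(h^t_e)^2\ge\sum_e\frac{(w_e^\tau)^2-w_e^\tau}{2}\ge\frac{W_\tau^2}{2n^2}-\frac{W_\tau}2 .\tag{5}$$

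**Lemma A.3 (Volume bound).** *Let $K\le\infty$. Let $\Omega$ be a box of states on which the derivative of the vector field $(-\nabla\mathcal L_K,h\circ\mathcal S_K)$ has operator norm at most $1/(2\eta)$. Fix $\tau$ and $b$. The probability that the states at times $0,\dots,\tau$ lie in $\Omega$ and that*

$$\sum_{t<\tau}\big(-\eta\Delta\mathcal L_K-\eta^2\|\nabla^2\mathcal L_K\|^2\big)(Z^t,\Lambda^t)\ge b\tag{6}$$

*is at most $\sigma^{-n^2}\operatorname{vol}(\Omega)e^{-b}$.*

*Proof.* On $\Omega$, the update is the identity plus a $1/2$-Lipschitz map, so it is injective. Let $B$ be the Jacobian of $Z\mapsto h(\mathcal S_K(Z))$. The Jacobian determinant of the update is

$$\det\begin{pmatrix}I-\eta\nabla^2\mathcal L_K&-\eta B^\top\\ \eta B&I\end{pmatrix}=\det(I-\eta\nabla^2\mathcal L_K+\eta^2B^\top B)\ge\det(I-\eta\nabla^2\mathcal L_K).$$

Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the eigenvalues. The $\tau$-step map sends the event injectively into $\Omega$ with determinant at least $e^b$. Thus the event has volume at most $\operatorname{vol}(\Omega)e^{-b}$. The initial density is at most $\sigma^{-n^2}$. □

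### A.3 Convergence Under Exact Normalization

*Proof of Theorem 4.1.*

**Step 1: a modified energy.** Let $\lambda=C_0M$, where $C_0$ is a large polynomial in $n$. We choose $C_0$ first and $C_*$ afterward, so that $w\ge\lambda^3$. Define

$$\widetilde\Lambda_e=\max(\Lambda_e,\lambda),\qquad \Psi=\langle\widetilde\Lambda,h(X)\rangle,\qquad \mathcal E=f(X)+\Psi,\qquad \xi=\langle\widetilde\Lambda-\Lambda,h(X)\rangle .$$

Write $v=\nabla\mathcal L$ and $\tilde v=\nabla\mathcal E$. Since $\Lambda\ge-M$, Appendix A.1 gives

$$H\le\Psi/\lambda,\qquad \|v\|,\|\tilde v\|,\|\nabla^2\mathcal L\|,\|\nabla^2\mathcal E\|\le C\Psi,\qquad \|v-\tilde v\|\le C\xi .$$

Also $\xi\le\min(2\Psi,2n^2\lambda)$. Entry $e$ contributes to $\xi$ only while $\Lambda_e<\lambda$, and its total increase over those steps is at most $2\lambda+1$. Hence

$$\eta\sum_{t\ge0}\xi_t\le C\lambda^2.\tag{7}$$

Suppose $\eta\Psi_t\le c$. During step $t$, each $h(X_e)$ then changes by at most a factor of two, and each $X_e$ by at most $1/20$. The change in $\widetilde\Lambda$ adds at most $2\eta\|h^t\|^2$ to $\mathcal E$. Taylor's formula and the identity $2\langle\tilde v,v\rangle=\|\tilde v\|^2+\|v\|^2-\|v-\tilde v\|^2$ give

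$$\mathcal E_{t+1}\le\mathcal E_t-\tfrac\eta2\|\tilde v_t\|^2+C\eta\xi_t^2+2\eta\|h^t\|^2.\tag{8}$$

We have $\Psi_0\le n^2\lambda$ and $\eta\sum_t\xi_t^2\le C\lambda^3$, and $f$ varies by at most $n^2M$. Induction with (8) therefore shows that, as long as $W_t\le w$,

$$\Psi_t+\eta\sum_{s<t}\|\tilde v_s\|^2\le Cw.\tag{9}$$

At each stage, (9) and $\eta\le1/(C_*w^2)$ supply the condition $\eta\Psi_t\le c$.

**Step 2: behavior near a permutation.** Say that $X$ is *near* a permutation $P$ if $\|X-P\|_\infty\le1/10$. In that case put $y=|X-P|$, $E=(X-P)/X$, and $\Phi=\mathcal E-f(P)$. Then $y_e\le2h(X_e)$, $\|E\|_\infty\le1$, and $JE=X-P$. By (3),

$$\langle\tilde v,E\rangle=\langle\nabla f,X-P\rangle+\sum_e\widetilde\Lambda_ey_eh'(y_e)\ge\Big(\frac12-\frac{2M}\lambda\Big)\Psi.\tag{10}$$

Also $|f(X)-f(P)|\le2M\Psi/\lambda$. Thus

$$\|\tilde v\|\ge c\Psi,\qquad \Psi/2\le\Phi\le3\Psi/2 .$$

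Call time $t$ *quiet* if $X^t$ is near a permutation and $\Phi_t\le1$. Call it *active* otherwise. At a quiet time, $\|X^t-P\|_\infty\le4/\lambda$, so $X^{t+1}$ is near the same $P$.

For large $C_0$, we have $2\|h^t\|^2\le\|\tilde v_t\|^2/4$ at quiet times. Since $\xi_t\le4\Phi_t$, inequality (8) yields

$$\Phi_{t+1}\le\Phi_t(1-c\eta\Phi_t+C\eta\xi_t),\qquad \log\Phi_{t+1}\le\log\Phi_t-c\eta\Phi_t+C\eta\xi_t.\tag{11}$$

Summing the first inequality over any run of quiet times gives $\eta\sum\Phi_t^2\le C\lambda^2$. Such a run therefore adds at most $C$ to $W$.

Call a maximal quiet run *completed* if an active time follows it. At that time $\Phi>1$. Summing the second inequality in (11) to the end of each completed run, and using (7), gives

$$\eta\sum_{t\text{ in completed runs}}\Phi_t\le C\lambda^2,\qquad \Phi_t\ge e^{-C\lambda^2}\ \text{ in those runs}.\tag{12}$$

At an active time, either $X^t$ is near a permutation and $\|\tilde v_t\|\ge c$, or $H(X^t)\ge1/20$ by Lemma A.1(5). Hence $1+\|\tilde v_t\|\le C(\|\tilde v_t\|^2+\|h^t\|^2)$. By (9), whenever $W_\tau\le w$,

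$$\eta\sum_{t<\tau,\ t\text{ active}}(1+\|\tilde v_t\|)\le Cw.\tag{13}$$

**Step 3: large work is unlikely.** Suppose $W_\infty>w$. Let $t^*$ be the last time with $W_{t^*}\le w$. Because a quiet run adds at most $C$ to $W$, there is a last active time $\tau_0\le t^*$, and $W_{\tau_0}\ge w-C$. Round $\tau_0$ down to a multiple $\tau$ of $\lfloor1/\eta\rfloor$. Then $w/2\le W_\tau\le w$.

Every quiet time before $\tau$ lies in a completed run. By (7), (9), (12) and (13),

$$\eta\tau\le Cw+e^{C\lambda^2},\qquad \eta\sum_{t<\tau}\big(\|v_t\|+MH(X^t)\big)\le CMw,\qquad \eta^2\sum_{t<\tau}\|\nabla^2\mathcal L\|^2\le C\eta w^3\le w .$$

If $\|Z^0\|_\infty\le w$, the states up to time $\tau$ therefore lie in a fixed cube $\Omega$ of radius $CMw$. The derivative of the vector field is bounded there by $CMw$, so Lemma A.3 applies.

Use Lemma A.2 with $\mu=n^2M$, together with (5). The sum in (6) is at least $cw^2-CMw\ge cw^2/2$. A union bound over the possible values of $\tau$ gives

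$$\Pr(W_\infty>w)\le2n^2e^{-w^2/2}+\big(Cw+e^{C\lambda^2}\big)\sigma^{-n^2}(CMw)^{2n^2}e^{-cw^2/2}\le e^{-w^2/C_*}.$$

**Step 4: bounded work implies convergence.** Suppose $W_\infty\le w$. By (13), there are finitely many active times. The final quiet run stays near one permutation $P$ and has $\sum_t\Phi_t^2<\infty$. Hence $X^t\to P$.

Let $U_t=\eta\sum_{s<t}\Phi_s$, with the sum restricted to the final run. By (11), $\Phi_t\le\exp(C\lambda^2-cU_t)$. Thus $e^{cU_t}$ increases by at most $\eta e^{C\lambda^2}$ per step, and

$$U_T\le C\big(\lambda^2+\log(1+\eta T)\big).$$

Earlier times contribute at most $Cw^2$ to $\eta\sum_t\Psi_t$. Since $\|\widetilde\Lambda^{t+1}\|^2\le\|\widetilde\Lambda^t\|^2+3\eta\Psi_t$, it follows that

$$\|\Lambda^T\|\le C\big(w+\sqrt{\log(1+\eta T)}\big).$$

The identity $\eta\sum_{t<T}H(X^t)=\|\Lambda^T-\Lambda^0\|_1$ finishes the proof. □

### A.4 Asymptotics of the Logits and Multipliers

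*Proof of Theorem 4.2.* Work in the final quiet run, and relabel the columns so that $P=I$. Implied constants may now depend on the trajectory. Put

$$\zeta=I-\mathbf 1\mathbf 1^\top/n,\qquad \kappa=\|\zeta\|^2=n-1,\qquad d_t=-\log\Phi_t .$$

We have $U_t\to\infty$. Otherwise $Z^t$ would converge, and $X^t$ would have a strictly positive limit.

Call a sequence *negligible* if it is the sum of an $o(\Phi_t)$ sequence and an absolutely summable one. Its partial sums are then $o(U_t)$. Each $h_e^t$ is negligible: it is summable if $\Lambda_e^t$ is bounded, and it is at most $\Psi_t/\widetilde\Lambda_e^t=o(\Phi_t)$ otherwise. Hence $H$, $\xi$ and $\Psi-\Phi$ are negligible.

**The logits.** In (10), we have $E=\mathbf 1\mathbf 1^\top-I+o(1)$ and $y_eh'(y_e)\sim h(y_e)$. Since $\tilde v\in\mathcal T$, it follows that $\langle\tilde v,\zeta\rangle+\Phi$ is negligible. Therefore

$$\langle Z^t,\zeta\rangle=U_t+o(U_t).$$

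Set $r=\tilde v+\Phi\zeta/\kappa$, so that $\langle r,\zeta\rangle$ is negligible. Taylor's formula gives

$$\Phi_{t+1}/\Phi_t=1-\eta\|\tilde v_t\|^2/\Phi_t+O\big(\xi_t+H(X^t)+\Phi_t^2\big).$$

Taking logarithms and summing,

$$d_t=\frac{U_t}\kappa+\eta\sum_{s<t}\frac{\|r_s\|^2}{\Phi_s}+o(U_t).$$

On the other hand,

$$\langle Z^t,\zeta\rangle=\langle\log X^t,\zeta\rangle=\frac1n\sum_{i\ne j}\log\frac1{X^t_{ij}}+o(1).$$

Each of the $n\kappa$ logarithms is at least $d_t$, because $X_{ij}\le4\Phi/\lambda$. Comparing these relations gives

$$\sum_{s<t}\frac{\|r_s\|^2}{\Phi_s}=o(U_t),\qquad \log\frac1{X_{ij}^t}\sim d_t\sim\frac{U_t}\kappa\quad(i\ne j).\tag{14}$$

Thus $U_{t+1}-U_t=\eta\exp(-(1+o(1))U_t/\kappa)$. The increments of $e^{bU_t}$ tend to zero for $0<b<1/\kappa$ and to infinity for $b>1/\kappa$. Hence $U_t\sim\kappa\log t$.

By Cauchy–Schwarz and (14), $\sum_{s<t}\|r_s\|=o(U_t)$. Summing the primal updates now gives $Z^t=(\zeta+o(1))\log t$.

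**The multipliers.** The increment of $\|\Lambda^t\|^2$ is $2\eta\Phi_t$ plus a negligible term. Hence $\|\Lambda^t\|^2\sim2U_t$.

To identify the direction, put

$$N=\mathbf 1\mathbf 1^\top+(n-2)I,\qquad a_t=\langle\Lambda^t,N\rangle,\qquad m_t=\sum_{i\ne j}X^t_{ij}.$$

Then $\|N\|^2=n^2\kappa$, and $a_t$ increases to infinity. Let $\theta_t=1$ for $h_{\rm quad}$ and $\theta_t=d_t$ for $h_{\rm ent}$. By (14), every entry satisfies $h'(y_e)\sim\theta_t$ and $h(y_e)\sim\theta_ty_e$. It follows that

$$a_{t+1}-a_t\sim\eta n\theta_tm_t .$$

The matrix $\tilde v/X$ differs from $\nabla f+\widetilde\Lambda\circ h'(X)$ by an additive matrix, and its diagonal tends to zero. Pairing both matrices with $\mathbf 1\mathbf 1^\top-nI\in\mathcal T$ gives

$$\sum_{i\ne j}\tilde v_{ij}/X_{ij}\sim\theta_ta_t .$$

Fix a small $\delta>0$. At times when $\|r\|\le\delta\Phi/(n\kappa)$, each off-diagonal entry of $\tilde v$ is at least $(1-\delta)\Phi/(n\kappa)$. Also $m_t\sum_{i\ne j}1/X^t_{ij}\ge(n\kappa)^2$. At all sufficiently late such times,

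$$a_{t+1}^2-a_t^2\ge2(1-2\delta)n^2\kappa\,\eta\Phi_t .$$

By (14), the remaining times contribute only $o(U_t)$ to $U_t$. Letting $\delta\to0$, we obtain

$$a_t^2\ge(1-o(1))\|N\|^2\|\Lambda^t\|^2 .$$

Therefore $\Lambda^t/\|\Lambda^t\|\to N/\|N\|$. Together with $\|\Lambda^t\|^2\sim2\kappa\log t$, this proves the theorem. □

### A.5 Second-Order Accuracy of Finite Normalization

We use an elementary cut bound. If $U_{ij}$ has the same sign as $a_i-b_j$ for all $i,j$, including the sign zero, then

$$\|U\|_\infty\le\|U\mathbf 1\|_1+\|U^\top\mathbf 1\|_1.\tag{15}$$

Indeed, given $U_{kl}\ne0$, choose $s$ strictly between $a_k$ and $b_l$. Set $\chi_{ij}=\mathbf 1[a_i>s]-\mathbf 1[b_j>s]$. All terms of $\langle U,\chi\rangle$ are nonnegative, and one equals $|U_{kl}|$. Their sum is at most the right side of (15).

**Lemma A.4.** *Let $B\ge1$ and $\|Z\|_\infty\le B$. The entries of $\mathcal S_K-\mathcal S$ and $h(\mathcal S_K)-h(\mathcal S)$, and their first two derivatives, are bounded at $Z$ by $(nB)^{O(1)}K^{-1/7}$.*

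*Proof.* Restrict to a segment $Z+\omega E$, where $\|E\|\le1$ and $0\le\omega\le1$. Let $\mathsf P$ denote bounds polynomial in $n$, $B$ and $\log(2K)$.

For $1\le k\le2K$, let $X_k$ be the result of the $k$th normalization, transposed when $k$ is even. Then $X_k$ is row-stochastic. Let $A_k=\mathcal S$ for odd $k$ and $A_k=\mathcal S^\top$ for even $k$. We can write

$$X_k=A_k\circ e^{\theta_k},\qquad \theta_k(i,j)=y_k(i)+y_{k-1}(j),\qquad y_k=-\log(A_ke^{y_{k-1}}).$$

Here $y_0$ is the mean-zero column part of the additive matrix $Z+\omega E-\log\mathcal S$. The column constraints bound its oscillation by $4B$, and Lemma A.1 bounds its first three derivatives by $C$. The recursion does not increase oscillation.

**Values.** The residual $\epsilon_k=\|X_k^\top\mathbf 1-\mathbf 1\|_1$ is nonincreasing, because the next normalization changes the matrix by exactly $\epsilon_k$ in $\ell_1$. Let $D_k=-\langle A_k,\theta_k\rangle\ge0$. Pinsker's inequality and nonnegativity of relative entropy give

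$$D_k-D_{k+1}\ge\frac{\epsilon_k^2}{2n},\qquad D_k\le\langle X_k-A_k,\theta_k\rangle\le4B\epsilon_k .$$

These imply $D_k\le CB^2/k$. Summing the first inequality over indices between $k/2$ and $k$ then gives $\epsilon_k\le CB/k$. By (15),

$$\|X_k-A_k\|_1\le CB/k,\qquad \sum_k\|X_k-A_k\|_1\le\mathsf P.\tag{16}$$

**Derivatives.** We prove by induction on $r=1,2,3$ that the derivatives in $\omega$ satisfy

$$\max_k\|y_k^{(r)}\|_\infty+\sum_k\|A_k\circ\theta_k^{(r)}\|_1\le\mathsf P.\tag{17}$$

Differentiate the identity $\big(A_k\circ(e^{\theta_k}-1)\big)\mathbf 1=0$ exactly $r$ times. One term is $X_k\circ\theta_k^{(r)}$. Another is $A_k^{(r)}\circ(e^{\theta_k}-1)$, which is at most $C|X_k-A_k|$ entrywise. By induction, each remaining term is at most $\mathsf P X_k\circ|\theta_k^{(s)}|$ for some $1\le s<r$.

Write $z_k=y_k^{(r)}$. By (16) and the induction hypothesis,

$$z_k=-X_kz_{k-1}+F_k,\qquad \sum_k\|F_k\|\le\mathsf P .$$

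Row-stochasticity gives $\|z_k\|_\infty\le\mathsf P$. Applying (16) again, we have $z_k=-A_kz_{k-1}+F'_k$ with $\sum_k\|F'_k\|\le\mathsf P$.

For a fixed parity of $k$, the matrix $Q=A_k^\top A_k$ is constant and has spectrum in $[0,1]$. Hence $\sum_{j\ge0}\|Q^j(I-Q)\|\le n$. Moreover, $z_{k-1}=Qz_{k-3}$ up to errors whose norms sum to at most $\mathsf P$. Expanding this recursion gives

$$\sum_k\|(I-A_k^\top A_k)z_{k-1}\|\le\mathsf P .$$

The row sums of $A_k\circ\theta_k^{(r)}$ are $F'_k$. Its column sums are $(I-A_k^\top A_k)z_{k-1}+A_k^\top F'_k$. Thus (15) completes the proof of (17).

**Interpolation.** By (17), the first three derivatives of $\log\mathcal S_K$ are bounded by $\mathsf P$. Since $\mathcal S_K$ is column-stochastic, those of any entry $x$ are bounded by $\mathsf Pq(x)$. Also $q^r|h^{(r)}|\le1$ for $r=1,2,3$. Each difference $\varphi$ in the lemma therefore has $|\varphi'''|\le\mathsf P$.

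Concavity and symmetry give $|h(x)-h(x')|\le h(|x-x'|)$. Hence (3) and (16) imply $|\varphi|\le\mathsf PK^{-1/2}$. Finite differences with spacing $K^{-1/6}/2$ now give

$$|\varphi'(0)|+|\varphi''(0)|\le\mathsf PK^{-1/6}.$$

Absorbing the powers of $\log(2K)$ proves the lemma. □

### A.6 The Finite-Depth Guarantee

*Proof of Theorem 4.3.* Let

$$\Omega=\{\|Z\|_\infty\le C_1u^2,\ \|\Lambda\|_\infty\le2u\},$$

where $C_1$ is a large polynomial in $n$. For a sufficiently large absolute exponent $a$, all errors in Lemma A.4 are at most $1/u$ on $\Omega$. The gradient and Hessian of $\mathcal L_K$ are then at most $Cu$ there, with $C$ independent of $C_1$.

Except with probability $p/2$, we have $\|Z^0\|_\infty\le2nu$. In that case, induction keeps the states in $\Omega$ through time $T$. The stepsize condition makes Lemma A.3 applicable. Lemmas A.2 and A.4 give, with $X=\mathcal S_K(Z)$,

$$-\Delta\mathcal L_K\ge c\sum_e(\Lambda_e-\Lambda_e^0)h(X_e)^2-C(1+\mu)-C\|\nabla\mathcal L_K\|.\tag{18}$$

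Each primal step decreases $\mathcal L_K$ by at least $\frac\eta2\|\nabla\mathcal L_K\|^2$. Each dual step adds $\eta\langle h^t,h^{t+1}\rangle$. Thus, for $t\le T$,

$$\mathcal L_K(Z^t,\Lambda^t)+\frac\eta2\sum_{s<t}\|\nabla\mathcal L_K(Z^s,\Lambda^s)\|^2\le\mathcal L_K(Z^0,\Lambda^0)+W_T+1.\tag{19}$$

Since $\Lambda^t\ge-M$ and $\Lambda^0\le M$, the Lagrangian can fall by at most $CM\le Cu$. Therefore $\eta\sum_{t<T}\|\nabla\mathcal L_K\|\le C(u+W_T)$. Also $\eta^2\sum_{t<T}\|\nabla^2\mathcal L_K\|^2\le u$. By (5) and (18), the sum in (6) at time $T$ is at least

$$cW_T^2-CW_T-C(1+\mu)u .$$

We have $\sigma^{-n^2}\operatorname{vol}(\Omega)\le e^{Cu}$. For a sufficiently large polynomial $C_2(n)$, Lemma A.3 therefore gives

$$W_T\le C_2\sqrt{(1+\mu)u}$$

outside a further event of probability at most $p/2$.

Some $t<T$ has $H(X^t)^2\le n^2W_T/u$, which proves the first bound. At that time, (2) and $\Lambda^t\ge-M$ give

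$$f(\widehat P^t)\le\mathcal L_K(Z^t,\Lambda^t)+(4n+1)MH(X^t).$$

The second bound follows from (19) and $M\le u$. □

*Proof of Corollary 4.4.* For the first assertion, take $\mu=n^2M$ and $u=C(M+\ell)/\varepsilon^4$. Set $T=\lceil C_*u^3\rceil$, $\eta=u/T$ and $K=\lceil(nu)^a\rceil$, and apply (2).

If $\mu=0$, take $\beta=\rho^2\alpha$ with $\rho\le1$. The rescaling in Section 3.1 replaces $M$ by $M/\rho$. It preserves concavity and does not increase the density bound. Apply Theorem 4.3 with $u=(M+\ell)/\rho$. The violation is at most $C_*\rho^{1/4}$. In the original units, the objective error is at most

$$C_*\rho u^{3/4}\le C_*(M+\ell)\rho^{1/4}.$$

It suffices to choose $\rho=\big(\varepsilon/(4nC_*(M+\ell))\big)^4$. □

### A.7 The Fractional Attractor

*Proof of Theorem 4.5.* In this proof, constants depend only on $n$ and $K$. Put $X=\mathcal S_K(Z)$ and $m=\sum_{e\in O}X_e$, and work where $m$ is small.

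After the first normalization, each further one divides an entry by at most $n$. Every intermediate normalized matrix therefore has mass $O(m)$ on $O$. The logarithms of its entries are compositions of finitely many log-softmax maps, so their first two derivatives are bounded.

Differentiate in the direction $\mathbf 1_O$, the indicator of $O$. Each normalization subtracts a weighted row or column mean from the logarithmic derivative. By induction, that mean is $O(m)$. Hence

$$d\log X[\mathbf 1_O]=\mathbf 1_O+O(m).$$

For $e\notin\{(1,1),(2,1)\}$, the deviation $y_e=|X_e-X^\dagger_e|$ is a sum of entries in $O$, by column-stochasticity. Thus

$$\|\nabla y_e\|+\|\nabla^2y_e\|\le Cy_e,\qquad dy_e[\mathbf 1_O]=(1+O(m))y_e.\tag{20}$$

Just before the last column normalization, entries $(1,1)$ and $(2,1)$ each equal one minus a sum of entries in $O$. All other entries of column one lie in $O$. Consequently, $X_{11}-\frac12$ and $X_{21}-\frac12$, together with their first two derivatives, are $O(m)$.

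Let $\sum'$ omit these two entries, and let $F$ be the objective in the case under consideration. Define

$$\Phi=F(X)-F(X^\dagger)+{\sum_e}'\Lambda_eh(y_e),\qquad \Psi={\sum_e}'\big(\lambda+\max(\Lambda_e,0)\big)h(y_e).$$

For $\lambda\ge CM$ and small $m$, relations (3) and (20) give

$$c\Psi\le\Phi\le C\Psi,\qquad c\Phi\le\|\nabla\Phi\|\le C\Phi,\qquad \|\nabla^2\Phi\|\le C\Phi .$$

In case 1, the positive penalty dominates the $O(Mm)$ contribution of $f$. In case 2, $\sum'h(y_e)$ is comparable to $m$, and $\lambda m$ dominates the contributions of both $f$ and the negative multipliers. The lower bound on the gradient comes from the direction $\mathbf 1_O$.

We prove by induction that $\Phi_t\le A/(u_0+\eta t)$ for suitable $A$ and $u_0\ge2\lambda$. Since $h'(1/2)=0$ and $m\le C\Phi/\lambda$, the two omitted penalties have gradient at most

$$C(u_0+\eta t)m^2\le CA\Phi_t/\lambda^2 .$$

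For large $u_0$, each $y_e$ changes by at most a factor of two during a step, so the preceding estimates remain valid. The dual update adds at most $C\eta\Phi_t^2/\lambda^2$ to $\Phi$. Taylor's formula gives, for some $c_1>0$,

$$\Phi_{t+1}\le\Phi_t-\eta\Phi_t^2\Big(c_1-\frac{C(A+1)}{\lambda^2}-C\Phi_t\Big).$$

Choose $A=2/c_1$, then $\lambda$ large, and then $u_0$ large. The bracket is then at least $1/A$. Hence $1/\Phi_{t+1}\ge1/\Phi_t+\eta/A$, which closes the induction.

The initial inequality holds whenever $m(Z^0)$ is below a threshold independent of $\eta$ and of the admissible $\Lambda^0$. This condition defines an open set, and that set contains $-s\mathbf 1_O$ for all large $s$. From it, $\Phi_t\to0$ and $X^t\to X^\dagger$. The growth of $\Lambda_{11}^t$ follows from (1). □
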